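# On the Range of Equivariance in Geometric Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant Graph Neural Networks (GNNs) carry orientation across an entire geometric graph, whereas invariant GNNs discard it after every layer. The Geometric Weisfeiler-Leman (GWL) framework shows that this makes equivariant models strictly more expressive. It leaves open which structures are responsible, and how far orientation has to be carried. We answer both questions in every dimension, with or without reflections, for finite and periodic graphs, and without genericity or degree assumptions. There is a single obstruction, which we call a *kaleidoscope*: a region on which a group of local symmetries has the same orbits as a proper subgroup. We prove that: (1) in the absence of kaleidoscopes of length $s$, invariant layers with a receptive field of $O(d^5s)$ hops match GWL; (2) every kaleidoscope of length $s$ yields a pair of graphs that defeats receptive fields of $s/2$ hops; (3) where invariant models succeed, they may need linear depth for a task that GWL solves at constant depth; and (4) continuous invariant GNNs are universal on kaleidoscope-free graphs.

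## 1. Introduction

Molecules and materials are commonly modelled as graphs embedded in $\mathbb R^d$. GNNs for such data come in two kinds. **Equivariant models** exchange vectors and tensors that rotate with the input. **Invariant models** reduce each neighbourhood to scalars and exchange only those.

Joshi et al. (2023) formalised the two kinds as the GWL test and its invariant version IGWL, and asked what the tradeoff between them is. They proved that GWL is strictly stronger in general and that the tests agree on complete graphs. Their separating examples are straight chains, whose two ends can be rotated independently without changing any scalar. Longer chains defeat any fixed receptive field (see also Wang et al., 2024).

Positive results for invariant models on sparse graphs assume generic coordinates (Sverdlov & Dym, 2025) or forbid repeated local patterns (Hordan et al., 2026). These assumptions exclude crystals, nanoparticles and regular polymers, where orientation is hardest to recover. For such inputs there are two competing effects. Scalars placed on nearby nodes can jointly encode an orientation. However, symmetry may force those scalars to be equal. We determine when the second effect can prevail.

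**Contributions.**

- In Section 3, we show that invariant message passing loses orientation only at kaleidoscopes, and that every kaleidoscope can cause such a loss. The length of the kaleidoscopes determines the required receptive field, up to a factor polynomial in $d$. The main tool is a local-to-global theorem for symmetries of coloured geometric graphs.
- In Section 4, we describe kaleidoscopes in three dimensions and prove a tight linear bound on the depth of invariant models.
- In Section 5, we obtain continuous invariant GNNs that are universal on sparse graphs.

## 2. Background

**Geometric Graphs.** A geometric graph $\mathcal G$ is an undirected graph whose nodes have positions in $\mathbb R^d$, scalar features and, optionally, vector features. Fix $\mathfrak G=O(d)$ or $SO(d)$. A *motion* is a map $z\mapsto Qz+b$ with linear part $Q\in\mathfrak G$. It acts on vector features by $Q$. Two graphs are *isomorphic* if a motion carries one onto the other, with edges and features. A *symmetry* is an isomorphism of a graph with itself.

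**Assumptions.** Graphs are connected, have finite degrees and have distinct node positions. We identify a node with its position. The edges are otherwise arbitrary.

Each graph comes with a discrete group $\Lambda$ of translational symmetries that has finitely many orbits on nodes. The number of orbits is the *size* of the graph. Finite graphs have $\Lambda=0$, while polymers, slabs and crystals have $\Lambda$ of rank one, two and three. A graph is *non-degenerate* if its nodes do not all lie in an affine subspace of dimension $d-2$. In $\mathbb R^3$ this excludes only graphs lying entirely on a line.

**Local Congruences.** Write $\delta$ for hop distance. The ball $B_r(x)$ consists of the nodes within $r$ hops of $x$ and the edges with an endpoint within $r-1$ hops. An *$r$-map at $x$* is a motion $g$ that carries $B_r(x)$, with its features, onto the ball $B_r(gx)$ of the same or another graph. Equivalently, $g$ is a $1$-map at every node within $r-1$ hops of $x$. We use three immediate rules throughout:

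- An $r$-map at $x$ is an $(r-j)$-map at every node within $j<r$ hops of $x$.
- If $g$ is an $r$-map at $x$ and $\delta(x,y)\le r$, then $\delta(gx,gy)=\delta(x,y)$.
- If $g$ is an $r$-map at $x$ and $f$ is one at $gx$, then $fg$ is one at $x$ and $g^{-1}$ is one at $gx$.

**GWL.** After $t$ iterations, the GWL colour of $x$ records the depth-$t$ computation tree of $x$, with features and relative positions, up to $\mathfrak G$. Adding relative positions along the tree recovers $B_t(x)$. Thus two nodes have the same colour exactly when a $t$-map relates them. Under our assumptions, GWL therefore distinguishes all non-isomorphic finite graphs.

## 3. The $k$-hop Invariant Test and Kaleidoscopes

**The test $\mathrm{IGWL}^k$.** Initially, nodes are coloured by their scalar features. Two nodes receive the same colour at iteration $t+1$ exactly when they are related by a $k$-map that preserves the colours of iteration $t$.

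For $k=1$ this is IGWL. In general, it is GWL with all propagated geometric information erased after every $k$ iterations. So $k$ is the distance over which equivariant information may travel. On a graph built with radial cutoff $R$, ordinary IGWL with cutoff $kR$ is at least as powerful as $\mathrm{IGWL}^k$.

A colouring of one graph, or of two graphs jointly, is *$k$-stable* if any two nodes of equal colour are related by a colour-preserving $k$-map.

**Intuition.** Consider a long stack of triangular prisms with a three-bladed propeller at each end, and let $\mathfrak G=O(3)$. The threefold rotation forces the three nodes of each level to share a colour. But any such colouring of the stack is also invariant under its vertical mirrors. Hence no scalar can tell one end the handedness of the other, although every neighbourhood in the stack spans $\mathbb R^3$. The cause is that two different groups have the same orbits.

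**Definition 1.** An *$s$-kaleidoscope* of $\mathcal G$, with *centre* $x$ and *length* $s$, is a pair of groups of motions $\Gamma\subsetneq\Gamma'$ such that:

- **(K1)** every element of $\Gamma'$ is an $s$-map at $x$ from $\mathcal G$ to itself, but not every element is a symmetry of $\mathcal G$;
- **(K2)** $\Gamma\cap\Lambda$ has finite index in $\Gamma'$;
- **(K3)** the *neck* $\mathcal N=\bigcup_{\gamma\in\Gamma'}B_s(\gamma x)$ is connected, and $\Gamma$ and $\Gamma'$ have the same orbits on its nodes.

By (K1), $\Gamma'$ acts on $\mathcal N$ by symmetries. For finite graphs, (K2) says that $\Gamma'$ is a finite point group. The definition refers only to the input graph.

### 3.1 Characterising the gap between invariance and equivariance

Proofs for this subsection are in Appendix C.

**Theorem 2.** *Let $s\ge1$ and $k\ge64(d+1)^5s$. Let $\mathcal G$ and $\mathcal H$ have sizes $n$ and $n'$, with $\mathcal G$ non-degenerate. Suppose that $x\in\mathcal G$ and $y\in\mathcal H$ have the same colour after $n+n'$ iterations of $\mathrm{IGWL}^k$.*

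*Then a colour-preserving $k$-map takes $x$ to $y$. Every such map is a $1$-map at all nodes that can be reached from $x$ by a path containing no centre of an $s$-kaleidoscope. In particular, if $\mathcal G$ has no $s$-kaleidoscope, it is an isomorphism from $\mathcal G$ to $\mathcal H$.*

The constant is much smaller when local symmetry is bounded. Suppose that at every node the group of $2s$-maps fixing that node, if finite, has order with at most $\lambda$ prime factors, counted with multiplicity. Then the proof needs only $k\ge4(\lambda+2)s$. In $\mathbb R^3$ with local rotations of order at most six, we have $\lambda\le5$, so $k=28s$ suffices.

Conversely, every kaleidoscope is a real obstruction.

**Theorem 3.** *Let $\mathcal N$ be the neck of any $s$-kaleidoscope. One can attach leaves to $\mathcal N$ in two ways so that GWL distinguishes the resulting graphs in $s+2$ iterations, while $\mathrm{IGWL}^k$ does not distinguish them at any depth, for any $k\le s/2$.*

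For periodic graphs, colours are counted in a common unit cell.

### 3.2 From local to global symmetry

Theorem 2 rests on the following result, proved in Appendix B. All maps in it preserve colours and go from $\mathcal G$ to itself.

**Theorem 4.** *Let $\mathcal G$ carry a $\Lambda$-invariant $k$-stable colouring. Let $a,\sigma\ge1$ and $D=16d^2(d+1)^3$, with $a+D\sigma\le k$. Suppose that the group of $a$-maps at $x$ fixing $x$ is finite. Then the $(a+D\sigma)$-maps at $x$ that move $x$ by at most $\sigma$ hops generate a group consisting entirely of $a$-maps at $x$.*

*If the order of that finite group has at most $\lambda$ prime factors, the same holds with $D=\lambda+1$.*

Each composition of local symmetries can lose $\sigma$ hops of validity, so a long product need not obviously respect the graph at all. Theorem 4 bounds the total loss independently of the length of the product, the size of the graph and its degrees.

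## 4. Understanding the Design Space via Kaleidoscopes

**Overview.** We now examine which structures require equivariant features, and what it costs to do without them elsewhere. Proofs are in Appendix D.

### 4.1 Role of symmetry: where orientation is lost

By (K3), every node of a neck is fixed by some element of $\Gamma'\setminus\Gamma$. In a finite graph, the neck therefore lies on the mirrors and axes of a single point group, all of which pass through one point. For $SO(3)$, the classification of finite rotation groups confines it to a plane and one perpendicular line, or to at most 31 concurrent lines.

| Neck | $\mathfrak G$ | $\Gamma$ | $\Gamma'$ |
|---|---|---|---|
| Straight chain | both | trivial | $C_2$ |
| Flat sheet | $O(3)$ | trivial | one reflection |
| Stack of triangular prisms | $O(3)$ | $C_3$ | $C_{3v}$ |
| Aligned concentric regular $m$-gons in a plane | both | $C_m$ | $D_m$ |
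| Aligned nested octahedra | both | tetrahedral | octahedral |
| Infinite slab of a cubic crystal | both | $\mathbb Z^2$ | $\mathbb Z^2\rtimes C_2$ |

*Table 1. Kaleidoscopes in $\mathbb R^3$, arising when the rest of the graph breaks $\Gamma'$. The first row is the example of Joshi et al. (2023). In rows three, five and six, every neighbourhood spans $\mathbb R^3$.*

Local symmetry alone is not an obstruction. The next result allows arbitrarily large regions in which every neighbourhood has full cubic symmetry.

**Proposition 5.** *Let $\mathcal G$ be a finite graph whose nodes lie in a lattice in $\mathbb R^3$. If no ball $B_s(x)$ has its nodes covered by 47 planes, then $\mathcal G$ has no $s$-kaleidoscope.*

### 4.2 Role of depth: waiting for the boundary

A crystal can have kaleidoscopes that disappear when it is cut to a finite piece. The invariant test then succeeds, but only after information has arrived from the boundary.

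**Theorem 6.** *Let $\mathfrak G=O(3)$. For every $k$ and arbitrarily large $n$, there are two finite $n$-node graphs without $142$-kaleidoscopes that GWL distinguishes in $2k+49$ iterations, but for which $\mathrm{IGWL}^k$ needs $\Omega(n/k^3)$ iterations.*

The linear depth in Theorem 2 is therefore optimal for fixed $k$.

**Practical Implications.** Carrying equivariant features over long distances has two distinct uses. It transports orientation through kaleidoscopes, which additional invariant layers cannot do in general. It also keeps the required depth independent of system size in examples such as Theorem 6. Table 1 further shows that chirality-sensitive scalars remove some obstructions, but not all.

## 5. Discrimination and Universality

**Overview.** The test uses an idealised hash. We now replace it by continuous layers, following the route from separation to approximation of Chen et al. (2019) and Dym & Gortler (2025). A *$k$-hop invariant layer* updates the scalar features of $x$ by a function of $B_k(x)$ that is invariant under motions and relabelling. Inputs have $f$ scalar features and one vector feature per node.

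**Corollary 7.** *Let $k\ge64(d+1)^5s$. For every $n$ there is a continuous network $\Phi$, with $2n$ $k$-hop invariant layers of width $2n(f+2d)+1$ and an invariant readout, that separates all non-isomorphic, non-degenerate, finite $n$-node graphs without $s$-kaleidoscopes. On any compact set of such graphs, every continuous invariant function is a uniform limit of functions $\mathrm{MLP}\circ\Phi$.*

The proof is in Appendix D.

## 6. Conclusion

Kaleidoscopes account for the whole gap between invariant and equivariant message passing, once depth is unrestricted and the receptive field may grow by a factor depending only on the dimension. Orientation has to travel a distance comparable to their length. Beyond that distance, scalars suffice, at a depth that can be linear in the size of the graph.

**Future Work.** We do not know whether the factor in Theorem 2 must grow with $d$, or whether depth proportional to the graph diameter suffices.

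## Appendix A. Discussion

**Related Work.** On complete graphs, completeness is known for higher-order invariant tests (Delle Rose et al., 2023) and for vector-valued message passing (Dym et al., 2026). On sparse graphs, Sverdlov & Dym (2025) identify generic inputs from distances on the $(d+1)$-st power of the graph. Hordan et al. (2026) glue local environments when overlaps are full-dimensional and no two ordered $(d+1)$-tuples are congruent. Theorem 2 needs none of these hypotheses. Theorem 3 generalises the chain examples of Schütt et al. (2021) and Joshi et al. (2023).

The idea that congruences extend once local symmetry groups stop shrinking is due to Delone et al. (1976). See Dolbilin et al. (1998) for several classes of points and Bouniaev & Dolbilin (2016) for bonded sets. The case $D=\lambda+1$ of Theorem 4 adapts that argument and its prime-factor bound (see Dolbilin et al., 2019). In general, the groups may shrink at arbitrarily many radii, and the main case of Theorem 4 does not require them to stop. Lemma 8 comes from the classical arguments of Frobenius and Bieberbach. The use of normal subgroups of neighbouring stabilisers is in the spirit of the Thompson–Wielandt theorem.

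**Limitations.** A particular graph with a kaleidoscope may still be identified: Theorem 3 constructs a failure from its neck. We assume distinct positions and fully expressive local aggregation, so the positive results do not cover distance-only layers. We make no claim about conditioning or training.

## Appendix B. Proof of the Local-to-Global Theorem (Section 3.2)

Call a motion *small* if its linear part satisfies $\|Q-I\|<1/2$ in operator norm. Conjugation by a motion preserves smallness.

**Lemma 8.** *Let $A$ be a group of motions generated by small elements of finite order. If $A$ has a discrete translation subgroup of finite index, then $A$ is finite and abelian.*

*Proof.* The group $T$ of all translations in $A$ is normal, discrete and of finite index. Let $Q$ be the linear part of a generator. Then $T'=(Q-I)T$ is contained in $T$ and is orthogonal to $\ker(Q-I)$. So $Q-I$ maps $T'$ injectively into itself and shortens every nonzero vector. Discreteness gives $T'=0$.

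Thus all linear parts fix $\operatorname{span}T$ pointwise. If $\pi$ is the orthogonal projection onto this span, then $g\mapsto\pi(g(0))$ is a homomorphism. It vanishes on the generators, which have finite order, and is injective on $T$. Hence $T=0$. So $A$ is finite, and we identify it with its group of linear parts.

Let $P,Q\in A$ be small. Put $Q_0=Q$ and $Q_{i+1}=PQ_iP^{-1}Q_i^{-1}$. Then
$$\|Q_{i+1}-I\|\le2\|P-I\|\,\|Q_i-I\|,$$
so every $Q_i$ is small, and $Q_i=I$ eventually.

Suppose $P$ commutes with $Q_{i+1}$. Then it commutes with $Q_iP^{-1}Q_i^{-1}$. For each complex eigenspace $V$ of $P$, the space $Q_iV$ is therefore a sum of its intersections with eigenspaces of $P$. These eigenspaces are orthogonal, and $Q_iv$ is not orthogonal to $v$ for any $v\ne0$. So $Q_iV=V$, and $P$ commutes with $Q_i$. Downward induction shows that $P$ commutes with $Q$. ∎

**Proof of Theorem 4.** Let $F(r)$ be the set of $r$-maps at $x$. Let $S_y(r)$ be the group of $r$-maps at $y$ fixing $y$, and write $S(r)=S_x(r)$. Put
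$$\rho=a+D\sigma,\qquad \Sigma=\{g\in F(\rho):\delta(x,gx)\le\sigma\}.$$

By stability, an $r$-map at $y$ with $r\le k$ can be written as $ht$, where $h$ is a $k$-map at $y$ and $t\in S_y(r)$. In particular,
$$F(r)=F(r')\,S(r)\qquad(r\le r'\le k).\tag{1}$$
The rules of Section 2 give
$$F(r)\,\Sigma\subseteq F(r-\sigma)\qquad(\sigma<r\le\rho).\tag{2}$$

Since $S(a)$ is finite and $\Lambda$ has finitely many orbits, $F(a)$ is a finite union of cosets $\Lambda f$. Consequently, any group contained in $F(a)$ meets $\Lambda$ in a subgroup of finite index.

It suffices to find a set $E$ with
$$\mathrm{id}\in E=\Lambda E\subseteq F(a),\qquad E\Sigma\subseteq E.\tag{3}$$
Indeed, right multiplication by $g\in\Sigma$ is injective on the finitely many cosets in $E$. So $Eg=E$, and hence $\langle\Sigma\rangle\subseteq E$.

In the case $D=\lambda+1$, the chain $S(a)\supseteq S(a+\sigma)\supseteq\dots\supseteq S(\rho)$ has two equal consecutive terms $S(r)=S(r+\sigma)$. By (1) and (2), $E=F(r)=F(r+\sigma)$ satisfies (3).

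For the main case, put $L=(d+1)^3$ and $\ell=L\sigma$, so that $\rho=a+16d^2\ell$.

*Step 1: radii between which only the abelian part changes.* For $r\ge a$, let $M(r)$ be generated by the small elements of $S(r)$. It is normal in $S(r)$, and abelian by Lemma 8. Call a pair $r<r'$ *good* if $S(r)=M(r)S(r')$.

Let $v(r)$ be the Haar probability in $O(d)$ of the open $1/4$-neighbourhood of the linear parts of $S(r)$. A volume comparison in the space of $d\times d$ matrices shows that a maximal $1/4$-separated subset of $O(d)$ has at most $9^{d^2}$ points. Hence $v(r)\ge9^{-d^2}$.

If $r<r'$ is not good, choose $g\in S(r)\setminus M(r)S(r')$. The linear parts of $gS(r')$ are at distance at least $1/2$ from those of $S(r')$. Their $1/4$-neighbourhoods are disjoint and have equal measure, so $v(r)\ge2v(r')$.

Therefore fewer than $4d^2$ of the $8d^2$ steps in the sequence $a,a+2\ell,\dots,\rho$ fail to be good, and two consecutive steps are good. We obtain radii
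$$a\le r_1,\qquad r_2=r_1+2\ell,\qquad r_3=r_2+2\ell\le\rho$$
such that, with $M=M(r_2)$,
$$S(r_1)=M(r_1)S(r_2),\qquad S(r_2)=S(r_3)M.\tag{4}$$
The group $M$ is normalised by $S(r_2)$ and lies in the abelian group $M(r_1)$. By (4), **$M$ is normal in $S(r_1)$**.

*Step 2: nearby copies of $M$ commute.* Let $u$ be a product of at most $L$ elements of $\Sigma$, and put $y=ux$. By (2), $u\in F(\rho-\ell)\subseteq F(r_2)$. Induction on the length of the product gives $\delta(x,y)\le\ell$. Conjugating by $u$, we see that $uMu^{-1}$ lies in $S_y(r_2)$ and is normal in $S_y(r_1)$.

We claim that
$$F(r_1+\ell)\cdot uMu^{-1}\subseteq F(r_1+\ell).\tag{5}$$
Take $f\in F(r_1+\ell)$ and $m\in uMu^{-1}$. Since $f$ is an $r_1$-map at $y$, we can write $f=ht$ with $h$ a $k$-map at $y$ and $t\in S_y(r_1)$. By normality,
$$fmf^{-1}=h\,(tmt^{-1})\,h^{-1}\in S_{fy}(r_2).$$
As $\delta(fx,fy)\le\ell$ and $r_2-\ell=r_1+\ell$, this element is an $(r_1+\ell)$-map at $fx$. Thus $fm=(fmf^{-1})f\in F(r_1+\ell)$, proving (5).

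Let $A_j$ be generated by the groups $uMu^{-1}$, where $u$ ranges over products of at most $j$ elements of $\Sigma$. By (5), $A_L\subseteq F(r_1+\ell)\subseteq F(a)$. So $A_L\cap\Lambda$ has finite index in $A_L$, and Lemma 8 shows that $A_L$ is finite and abelian.

*Step 3: some $A_i$ is normalised by $\Sigma$.* We have $gA_jg^{-1}\subseteq A_{j+1}$ for $g\in\Sigma$, so it suffices to find $i<L$ with $A_i=A_{i+1}$.

Represent motions by $(d+1)\times(d+1)$ matrices. The matrices of $A_L$ are simultaneously diagonalisable over $\mathbb C$. The complex spans of $A_0,\dots,A_{d+1}$ are therefore nested algebras of dimensions between $1$ and $d+1$, and two consecutive ones agree. This common algebra contains $M$ and is normalised by $\Sigma$. It is isomorphic to $\mathbb C^e$ with $e\le d+1$. Conjugation by a product $u$ permutes its $e$ coordinates, say by the permutation matrix $P_u$.

Integer $e\times e$ matrices act on the abelian group $(\mathbb C^\times)^e$. Under this action, $A_j$ is generated by $Z_j\cdot M$, where $Z_j\subseteq\mathbb Z^{e\times e}$ is the integer span of the $P_u$ for products of length at most $j$.

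Build the lattices $Z_j$ from the zero lattice by adding one permutation matrix at a time. At most $e^2$ additions raise the rank, and each of these multiplies the covolume by at most $\sqrt e$. Every other addition that enlarges the lattice at least halves its covolume. An integer lattice has covolume at least one in its span. So there are at most
$$e^2\bigl(1+\tfrac12\log_2e\bigr)\le e^3\le L$$
enlargements, including the one that creates $Z_0$. Hence $Z_i=Z_{i+1}$ for some $i<L$. Put $A=A_i=A_{i+1}$.

*Step 4: closing up.* Let $E=F(r_3)A$. It contains the identity, satisfies $\Lambda E=E$, and lies in $F(r_1+\ell)\subseteq F(a)$ by (5). For $g\in\Sigma$, Step 3 and equations (2), (1) and (4) give
$$Eg=F(r_3)\,gA\subseteq F(r_2)A=F(r_3)S(r_2)A=F(r_3)S(r_3)MA=E.$$
Thus (3) holds. ∎

## Appendix C. Proofs of the Characterisation (Section 3.1)

**Lemma 9.** *(i) On two graphs of sizes $n$ and $n'$, the $\mathrm{IGWL}^k$ colouring after $n+n'$ iterations is $k$-stable and is preserved by all symmetries. (ii) Nodes of equal colour in any $k$-stable colouring have equal $\mathrm{IGWL}^k$ colours at every iteration.*

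*Proof.* (i) By induction, symmetries preserve colours, so there are at most $n+n'$ colour classes. Each iteration refines the partition. An iteration that leaves it unchanged shows that it is $k$-stable, and it never changes afterwards.

(ii) The claim holds initially because $k$-maps preserve scalar features. If it holds at iteration $t$, a $k$-map preserving the stable colouring also preserves the colours of iteration $t$. This gives the claim at iteration $t+1$. ∎

**Proof of Theorem 2.** Use the colouring of Lemma 9(i), and let all $r$-maps preserve it. Take either value of $D$ from Theorem 4, and put
$$\rho_1=2s+2Ds,\qquad \rho_2=\rho_1+1+2Ds.$$
Both stated bounds on $k$ give $k\ge4(D+1)s\ge\rho_2+s$.

*Claim: if $S_z(\rho_1)\ne S_z(\rho_1+1)$ for a node $z$ of $\mathcal G$, then $z$ is the centre of an $s$-kaleidoscope.*

*Case 1: $S_z(2s)$ is infinite.* Let $W$ be spanned by the relative positions and vector features in $B_{2s}(z)$. Since the ball is finite, infinitely many motions fix all its nodes and vector features. Hence $\dim W^\perp\ge2$.

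By non-degeneracy and connectivity, some edge joins a node $p\in z+W$ to a node $q\notin z+W$. Choose a plane in $W^\perp$ containing the projection of $q-p$ onto $W^\perp$. Let $\Gamma'$ be generated by a rotation in this plane that fixes $z+W$ and has finite order greater than $\deg p$. This group fixes $B_s(z)$ pointwise. It does not preserve $\mathcal G$, because it fixes $p$ and the orbit of $q$ has more than $\deg p$ points. With $\Gamma$ trivial, (K1)–(K3) hold.

*Case 2: $S_z(2s)$ is finite.* A map fixing every node of a ball preserves its colours. So the group of uncoloured $2s$-maps fixing $z$ is also finite, and the bound $\lambda$, if assumed, applies to its subgroups.

Let $\Gamma'$ be generated by the $\rho_1$-maps at $z$ that move $z$ by at most $2s$ hops. Define $\Gamma\subseteq\Gamma'$ in the same way using $\rho_2$-maps. Apply Theorem 4 with $\sigma=2s$, first with $a=2s$ and then with $a=\rho_1+1$. It shows that:

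- every element of $\Gamma'$ is a $2s$-map at $z$;
- every element of $\Gamma$ is a $(\rho_1+1)$-map at $z$.

An element of $S_z(\rho_1)\setminus S_z(\rho_1+1)$ therefore lies in $\Gamma'\setminus\Gamma$. It is not a symmetry of $\mathcal G$, since symmetries are colour-preserving maps of every radius. This proves $\Gamma\ne\Gamma'$ and (K1).

Let $\Gamma'_z$ be the stabiliser of $z$ in $\Gamma'$. We show that
$$\Gamma'=\Gamma\,\Gamma'_z.\tag{6}$$
Take $\gamma\in\Gamma$ and $t\in\Gamma'_z$, and let $g$ be a generator of $\Gamma'$ or the inverse of one. Then $tgz$ has the colour of $z$ and lies within $2s$ hops of it. By stability, $tgz=hz$ for a $k$-map $h$ at $z$, and $h$ is a generator of $\Gamma$. So $\gamma tg=(\gamma h)(h^{-1}tg)\in\Gamma\Gamma'_z$. Induction on word length gives (6).

Since $\Gamma'_z$ is finite, $\Gamma$ has finite index in $\Gamma'$. So does $\Gamma'\cap\Lambda$, as noted in Appendix B. This proves (K2).

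For (K3), take $w\in B_s(z)$ and $t\in\Gamma'_z$. The node $tw$ lies in $B_s(z)$ and has the colour of $w$. Choose a $k$-map $h$ at $w$ with $hw=tw$. Since $k-s\ge\rho_2$, it is a $\rho_2$-map at $z$, and
$$\delta(z,hz)\le\delta(z,hw)+\delta(hw,hz)\le2s.$$
Hence $h\in\Gamma$. With (6), this gives $\Gamma'w=\Gamma w$, and these orbits cover the neck. Finally, for $\gamma\in\Gamma'$ and a generator $g$, we have $\delta(\gamma z,\gamma gz)\le2s$. The corresponding $s$-balls share a node, so the neck is connected. The claim follows.

Now let $g$ be a $k$-map from $x$ to $y$, which exists by stability. Suppose that $g$ is a $\rho_1$-map at a node $z$ that is not a centre. Write $g=ht$, with $h$ a $k$-map at $z$ and $t\in S_z(\rho_1)$. By the claim, $t\in S_z(\rho_1+1)$. So $g$ is a $(\rho_1+1)$-map at $z$, and hence a $\rho_1$-map at every neighbour of $z$. Induction along a path proves the main assertion.

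If there are no centres, $g$ is a $1$-map at every node of $\mathcal G$. Its image is closed under adjacency in the connected graph $\mathcal H$, so $g$ is an isomorphism. ∎

**Proof of Theorem 3.** Let $x$ be the centre. Every element of $\Gamma'$ is an $s$-map at every node of $\Gamma'x$. If all nodes of $\mathcal G$ were within $s-1$ hops of this orbit, $\Gamma'$ would consist of symmetries, contrary to (K1). So some node $y$ of $\mathcal N$ is at distance exactly $s$ from $\Gamma'x$. Moving $y$ by $\Gamma'$, and measuring distances in $\mathcal N$ from now on, we may assume that $\delta(x,y)=s$.

Choose $p,q\in\mathbb R^d$ such that, as $\gamma$ ranges over $\Gamma'$:

- the points $\gamma p$ and $\gamma q$ are all distinct and are not nodes of $\mathcal N$;
- the distances $\|p-\gamma q\|$ are all distinct.

Since $\Gamma'$ is countable, these conditions exclude only countably many proper algebraic subsets.

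For $g\in\Gamma'$, form $\mathcal G_g$ from $\mathcal N$ as follows. For every $\gamma\in\Gamma$, attach a red leaf at $\gamma p$ to $\gamma x$, and a blue leaf at $g\gamma q$ to $g\gamma y$. Red and blue are new scalar features, and the leaves have zero vector features. Degrees remain finite by (K2).

Fix $g\notin\Gamma$, and compare $\mathcal G_{\mathrm{id}}$ with $\mathcal G_g$. Both are invariant under the translation group $(\Gamma\cap\Lambda)\cap g(\Gamma\cap\Lambda)g^{-1}$, which has finite index in $\Gamma'$ and defines a common cell.

*GWL distinguishes them.* In $\mathcal G_{\mathrm{id}}$, a red leaf has a blue leaf within $s+2$ hops at Euclidean distance $\|p-q\|$. In $\mathcal G_g$, every red–blue distance has the form $\|p-\gamma_1^{-1}g\gamma_2q\|$ with $\gamma_1,\gamma_2\in\Gamma$. None equals $\|p-q\|$, because $g\notin\Gamma$.

*$\mathrm{IGWL}^k$ does not.* In both graphs, colour the nodes of $\mathcal N$ by their $\Gamma'$-orbits and the leaves red or blue. The numbers of nodes of each colour per cell agree, because $\Gamma$ and $g\Gamma g^{-1}$ have the same index in $\Gamma'$. By Lemma 9(ii), it remains to show that this colouring is $k$-stable.

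By (K3), in both graphs the nodes carrying red leaves form $\Gamma'x$ and those carrying blue leaves form $\Gamma'y$. Thus the colour of a node determines whether its $k$-ball contains a blue leaf. Red and blue leaves are at least $s+2>2k$ hops apart, so no $k$-ball contains both.

Let $\mathcal R$ and $\mathcal B$ be $\mathcal N$ with only the red, respectively only the blue, leaves of $\mathcal G_{\mathrm{id}}$. The group $\Gamma$ acts on each of them, transitively on every colour class. Take two nodes of equal colour. If their balls contain no blue leaf, both are balls of $\mathcal R$, and an element of $\Gamma$ matches them. Otherwise each is a ball of $\mathcal B$ or of $g\mathcal B$. An element of $\Gamma$, composed with $g$ or $g^{-1}$ as needed, then matches them. All these maps preserve colours. ∎

## Appendix D. Design Space and Universality Proofs (Sections 4 and 5)

**Proof of Proposition 5.** Suppose $\Gamma\subsetneq\Gamma'$ is an $s$-kaleidoscope at $x$. The relative positions in $B_s(x)$ span $\mathbb R^3$, and the linear parts of $\Gamma'$ send them to lattice vectors. In a lattice basis, the finite group $\Gamma'$ therefore embeds in $GL_3(\mathbb Q)$, whose finite subgroups have order at most 48. Every node of $B_s(x)$ is fixed by a non-identity element of $\Gamma'$. The fixed sets of these elements lie in at most 47 planes, a contradiction. ∎

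**Proof of Theorem 6.** Put $H=2k+47$. For an interval $J\subseteq\mathbb Z$ and signs $\varepsilon_i$, take the grid graph on $J\times\{0,\dots,H\}^2$. Attach a red leaf at $(i+\frac14,0,0)$ to $(i,0,0)$, and a blue leaf at $(i+\frac{\varepsilon_i}{4},H,0)$ to $(i,H,0)$. *Slice $i$* consists of the grid nodes with first coordinate $i$ and their two leaves.

For $m\ge48$, let $J=\{1,\dots,3m\}$. Let $\mathcal G$ have $\varepsilon_i=+1$ exactly for $i\le m$, and let $\mathcal H$ have $\varepsilon_i=+1$ exactly for $i\le2m$. Both have $n=3m((H+1)^2+2)$ nodes.

Every $142$-ball contains a $48\times48\times48$ block of grid nodes, and a plane contains at most $48^2$ of them. By Proposition 5, neither graph has a $142$-kaleidoscope.

The red leaf of slice $i$ has exactly one blue leaf within $H+2$ hops. Their Euclidean distance is $H$ exactly when $\varepsilon_i=+1$. So $H+2$ iterations of GWL count the positive signs and distinguish the graphs.

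Next consider the two infinite graphs with $J=\mathbb Z$ and constant signs. Colour grid nodes by their last two coordinates, and leaves red or blue. No $k$-ball contains both kinds of leaf. Two balls with equally coloured centres are matched by a translation, unless they contain blue leaves and belong to different graphs. In that case, a reflection in a plane perpendicular to the first axis matches them. The colouring is thus $k$-stable. By Lemma 9(ii), all slices of both infinite graphs have the same multiset of $\mathrm{IGWL}^k$ colours.

After $t$ iterations, the colours of slice $i$ depend only on the slices within $w=tk$ of it. Suppose $2w<m$. Match slice $i$ of $\mathcal G$ with:

- slice $i$ of $\mathcal H$, if $i\le m-w$ or $i>3m-w$;
- slice $i+m$ of $\mathcal H$, if $m-w<i\le2m-w$.

Matched slices have the same surroundings up to translation. Each graph has $m$ remaining slices, whose surroundings agree with those in one of the two infinite graphs. So the colour multisets of $\mathcal G$ and $\mathcal H$ agree. Distinguishing them requires $t\ge m/(2k)=\Omega(n/k^3)$. ∎

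**Proof of Corollary 7.** Encode $B_k(x)$ by arrays indexed by the $n$ nodes: indicators of $x$ and of the ball, its adjacency matrix, the current features, and the positions relative to $x$. Set all entries outside the ball to zero. The compact group $S_n\times\mathfrak G$ acts linearly on these arrays. Two arrays lie in the same orbit exactly when a $k$-map preserving the current features relates the balls.

By the Hilbert–Weyl theorem, the polynomial invariants of a linear action of a compact group are finitely generated, and they separate orbits. Evaluate a generating set on the array.

Inductively, the resulting values are polynomial in the network's input for each of the finitely many adjacency matrices. So the attainable values form a semialgebraic set of dimension at most $p=n(f+2d)$. Its difference set has dimension at most $2p$, and hence a generic linear map to $\mathbb R^{2p+1}$ is injective on it (Dym & Gortler, 2025). This defines a continuous layer.

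By induction, two nodes have equal features after $t$ layers exactly when their $\mathrm{IGWL}^k$ colours agree at iteration $t$. After $2n$ layers, read out generators of the $S_n$-invariant polynomials in the node features. Graphs with equal readouts share a colour, so Theorem 2 gives the separation claim.

Finally, let $\varphi$ be a continuous invariant function on a compact set $C$ of such graphs. It is constant on the fibres of $\Phi$. Since $C\to\Phi(C)$ is a quotient map, $\varphi=\psi\circ\Phi$ for a continuous function $\psi$ on the compact set $\Phi(C)$. Approximating $\psi$ uniformly by an MLP completes the proof. ∎
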